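\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\p}{\partial}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\rbc}{\rho_{\rm bc}}

\title{Slow convergence and persistent oscillations\\ in a model of asynchronous data flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the continuum limit of the data density in the parallel computer model of Barnard, Huang, and Hauck. On processor lattices of dimension at least two, we construct a smooth inflow into an initially empty machine of identical processors for which the discrete density forms a checkerboard of fixed amplitude on an open set. No subsequence of the densities converges in $L^1$. Convergence does hold, in every dimension, if there is no inflow, the processor speeds are Lipschitz, all processors carry the same load, none starts ahead of the data its neighbors supply, and the initial density is H\"older continuous with exponent $s\in(0,1]$. We prove the rate $s/(2+2s)$ for this class and show that it is optimal, already on a ring with smooth, nonconstant speeds. For Lipschitz densities the optimal rate is therefore $1/4$.
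\end{abstract}

\section{Introduction}

Barnard, Huang, and Hauck \cite{BHH} describe a parallel computer as a periodic lattice of processors, each of which moves data through a long sequence of stages. A processor slows down when it, or one of its neighbors, has too little data available. Letting the numbers of processors and stages grow, they formally derive a conservation law for the data density $\rho$ and a Hamilton--Jacobi equation for the cumulative amount $P$ of processed data. Their well-posedness theorem concerns $P$, while their simulations compare $\rho$ with the discrete density $r$. Hauck, Herty, and Visconti \cite{HHV} construct front solutions of the conservation law and make a further numerical comparison. Neither paper proves that $r$ converges to $\rho$.

There are good reasons to expect that it does. Without coupling between processors, the discrete model is an upwind scheme for a scalar conservation law. Monotone schemes for such laws converge in $L^1$ with order $1/2$ for data of bounded variation \cite{Kuz}, and this order is sharp \cite{TT,Sab}. With coupling, the model is a monotone scheme for the Hamilton--Jacobi equation, and the method of Crandall and Lions \cite{CL} gives order $1/2$ for $P$. The density, however, is a derivative of $P$. Soga \cite{Soga} proves $L^1$ convergence of discrete derivatives for a Lax--Friedrichs scheme with smooth, strictly convex, superlinear Hamiltonians. For smooth convex Hamiltonians and semiconcave data, first-order $L^1$ bounds on the solution itself are obtained by Lin and Tadmor \cite{LT} and by Basti and Camilli \cite{BC}. These results do not cover the data flow Hamiltonian, which is piecewise linear and neither convex nor concave.

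We show that coupling between processors changes the answer in two ways. Let $\delta$ be the reciprocal of the number of stages.

First, the densities need not converge strongly. On a lattice of dimension at least two, a suitable $C^\infty$ inflow density, fed into an empty machine of identical processors, leaves behind a checkerboard. On a fixed open set, and for all $t\ge1$, adjacent stages hold amounts of data whose ratio tends to $2$ or $1/2$ as $\delta\to0$. Hence no continuum density, whatever equation or entropy condition defines it, is the $L^1$ limit of the discrete densities.

Second, convergence can be slow when it holds. Suppose that there is no inflow, the speeds are Lipschitz, the loads are equal, and no processor starts ahead of its neighbors' supply. For initial densities in $C^{0,s}$, $0<s\le1$, the worst-case $L^1$ error is then of exact order $\delta^{s/(2+2s)}$. For the Lipschitz regularity assumed in \cite{BHH}, this is $\delta^{1/4}$. The lower bound holds already on a ring with smooth speeds, and a single initial density attains it for all small $\delta$, up to a factor $\log^2\delta$. Both results hold for every value of the coupling parameter.

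The two constructions are the main contribution. The upper bound combines the Crandall--Lions estimate with a one-sided regularity bound, following the interpolation idea of Nessyahu and Tadmor \cite{NT}. Our first construction shows that this interpolation loses nothing here.

Section~\ref{sec:discrete} recalls the discrete model and its comparison principle. Section~\ref{sec:continuum} contains the error bound, and Section~\ref{sec:sharp} shows that it is optimal. The checkerboard is constructed in Section~\ref{sec:checker}. The classical estimate for $P$ is proved in the appendix.

\section{The discrete model}\label{sec:discrete}

\subsection{Cumulative formulation}

We use the rescaled model of \cite[Sections 3.1 and 3.3]{BHH}, with $k^{\max}=1/\delta$ stages and $i^{\max}$ processors in each of $n$ directions. The ratio $\eta=k^{\max}/i^{\max}$ is fixed as $\delta\to0$. Dividing densities and speeds by the self-throttling threshold $r_*$, we may take $r_*=1$. Dividing the processor coordinate by $\eta$ places the processors on the grid
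\[
\Lambda=\{\delta(i_1-\tfrac12,\dots,i_n-\tfrac12)\}\subset\T^n:=(\R/L\Z)^n,\qquad L=1/\eta .
\]
We write $y\sim x$ for nearest neighbors in $\Lambda$.

For $x\in\Lambda$ and $z=k\delta$, let $R(x,z,t)$ be the rescaled amount of data in processor $x$ that has completed $k$ stages. This is $R_{i,k+1}$ in the notation of \cite{BHH}. The discrete density is
\[
r(x,z,t)=\frac{R(x,z-\delta,t)-R(x,z,t)}{\delta}.
\]
Given a Lipschitz speed $\alpha\ge0$ on $\T^n$ and a coupling parameter $\beta\in(0,1]$, the model is
\begin{equation}\label{eq:model}
\p_tR=\max\{0,G[R]\},\qquad
G[R](x,z)=\alpha(x)\min\Big\{1,\ r(x,z),\ \min_{y\sim x}\frac{R(y,z-\delta)-R(x,z)}{\beta\delta}\Big\},
\end{equation}
for $z=0,\delta,\dots,1$. As in \cite{BHH}, the inflow is determined by prescribing the density $\rbc\ge0$ in stage zero:
\begin{equation}\label{eq:ghost}
R(x,-\delta,t)=R(x,0,t)+\delta\rbc(x,t).
\end{equation}
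The initial density $\rho_0\ge0$ is extended by zero outside $0\le z\le1$ and averaged over each stage, so that
\begin{equation}\label{eq:init}
R(x,z,0)=P_0(x,z):=\int_z^\infty\rho_0(x,\xi)\,d\xi .
\end{equation}
Between grid points we take $R$ to be constant in $x$ on the cube centered at each processor and piecewise linear in $z$. Then $r=-\p_zR$ is constant on cells. Throughout, $\delta$ is sufficiently small, and the constants $c,C>0$ do not depend on it.

\subsection{Comparison principles}

Let $\cH$ be an operator on grid functions, possibly depending on $t$, whose value at $p$ involves only $p$ and a stencil $\mathcal N(p)$ of points within $\ell^\infty$ distance $\delta$. We call $\cH$ \emph{monotone with speed $V$} if
\[
\cH[u](p)-\cH[v](p)\le\frac V\delta\max_{q\in\mathcal N(p)}\big((u-v)(q)-(u-v)(p)\big)_+ .
\]
Such an operator is unchanged by adding a constant to its argument. The right side of \eqref{eq:model} is monotone with speed $\max\alpha/\beta$. A subsolution satisfies $\p_tu\le\cH[u]$, and a supersolution satisfies the reverse inequality. The next lemma is standard.

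\begin{lemma}\label{lem:comp}
Let $u$ be a subsolution and $v$ a supersolution on $\cD\times[t_0,t_1]$, where $\cD$ is a set of grid points. Assume that both are bounded and Lipschitz in time, and that $u\le v$ on $\cD$ at time $t_0$. Let $\p\cD$ be the set of stencil points of $\cD$ that lie outside $\cD$.
\begin{enumerate}
\item[(a)] If $u\le v$ on $\p\cD$ at all times, then $u\le v$ on $\cD\times[t_0,t_1]$.
\item[(b)] If $u\le v+K$ on $\p\cD$ at all times, where $K\ge0$, and $\cD$ contains all grid points within $\ell^\infty$ distance $d$ of $p$, then
\[
(u-v)(p,t)\le K\exp\big((2V(t-t_0)-d)/\delta\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M(t)=\sup_\cD(u-v)_+$. In case (a), $\p_t(u-v)\le VM/\delta$ wherever $u>v$. Thus $M(t)\le(V/\delta)\int_{t_0}^tM$, and $M=0$. For (b), put $\omega(q,t)=K\exp((|q-p|_\infty-d+2V(t-t_0))/\delta)$. Since $e-1<2$, the function $v+\omega$ is a supersolution, and (a) applies to it.
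\end{proof}

The amount of data available to a stage is measured by
\[
\Delta[R](x,z)=\frac1\delta\Big(\min_{y\in\Lambda,\ |y-x|_1\le\delta}R(y,z-\delta)-R(x,z)\Big).
\]

\begin{proposition}\label{prop:gap}
At each grid point with $z\ge\delta$, the inequality $\Delta[R]\ge0$ is preserved by \eqref{eq:model}. If $\alpha\equiv1$, so is the inequality $\Delta[R]\le1$.
\end{proposition}

\begin{proof}
All values of $R$ with $z\ge0$ are nondecreasing in time. When $\Delta[R](x,z)\le0$, we have $\p_tR(x,z)=0$, so $\Delta[R](x,z)$ cannot decrease. If $\alpha\equiv1$, all these values grow at rate at most one. When $\Delta[R](x,z)\ge1$, we have $\p_tR(x,z)=1$, so $\Delta[R](x,z)$ cannot increase.
\end{proof}

\section{The continuum limit}\label{sec:continuum}

In this section and the next, $\rbc=0$.

\subsection{Balanced and compatible data}

\begin{definition}
An initial density $\rho_0$ is \emph{balanced} if the load $P_0(x,0)$ does not depend on $x$. It is \emph{compatible} if $P_0$ is Lipschitz and $|\nabla_xP_0|_\infty\le\rho_0$ almost everywhere.
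\end{definition}

Compatibility gives $\Delta[R]\ge0$ at time zero: no processor has passed more data through a stage than its neighbors have delivered to that stage. Every bounded density that is independent of $x$ has both properties. This includes all the initial densities used in the experiments of \cite{BHH}.

For balanced and compatible data, let $P$ be the bounded, uniformly continuous viscosity solution on $\T^n\times\R\times[0,\infty)$ of
\begin{equation}\label{eq:HJ}
\p_tP=\Phi(x,-\p_zP,\nabla_xP),\qquad
\Phi(x,\rho,q)=\alpha(x)\max\Big\{0,\min\Big\{1,\rho,\frac{\rho-|q|_\infty}{\beta}\Big\}\Big\},
\end{equation}
with initial value $P_0$. Here $\Phi$ is the flux $\Phi^{(0)}$ of \cite{BHH}. It is bounded and globally Lipschitz, so existence, uniqueness, and comparison are classical \cite{Bar}. In particular, $P_0\le P\le P_0+t\max\alpha$.

We also extend $R$ to all $z\in\delta\Z$. For $z\le0$ it equals the common load, and for $z>1$ it is defined by \eqref{eq:model} and \eqref{eq:init}. The extension solves \eqref{eq:model} everywhere and does not affect the values for $0\le z\le1$.

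\begin{proposition}\label{prop:basic}
Let $\rho_0$ be bounded, balanced, and compatible. Then $\Delta[R]\ge0$ and $\p_tR=G[R]$. On the grid, $R$ is bounded and Lipschitz in $(x,z,t)$, uniformly in $\delta$, and
\begin{equation}\label{eq:CL}
|R-P|\le C(1+t)\sqrt\delta .
\end{equation}
\end{proposition}

\begin{proof}
Proposition~\ref{prop:gap} gives $\Delta[R]\ge0$. Hence $G[R]\ge0$, and $R$ lies between zero and the common load. Translates of $R$ in $z$ are solutions, so Lemma~\ref{lem:comp}(a) gives $0\le r\le\|\rho_0\|_\infty$. For $y\sim x$ it follows that
\[
R(x,z)\le R(y,z-\delta)\le R(y,z)+\delta\|\rho_0\|_\infty .
\]
Also $0\le\p_tR\le\max\alpha$. The estimate \eqref{eq:CL} is derived from these bounds in Appendix~\ref{app}.
\end{proof}

Letting $\delta\to0$, we see that $P$ is Lipschitz, that it is constant for $z\le0$, and that the continuum density $\rho:=-\p_zP$ satisfies $|\nabla_xP|_\infty\le\rho$. Thus $P$ has zero inflow and solves \eqref{eq:HJ} almost everywhere. Differentiating in $z$ gives the conservation law $\p_t\rho+\p_z\Phi=0$ in the sense of distributions.

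\subsection{An error bound for the density}

\begin{theorem}\label{thm:upper}
Let $n\ge1$ and $s\in(0,1]$. Assume that $\alpha\ge0$ is Lipschitz, $\rbc=0$, and $\rho_0\in C^{0,s}(\T^n\times[0,1])$ is balanced and compatible. Then
\[
\int_0^1|r(x,z,t)-\rho(x,z,t)|\,dz\le C\delta^{s/(2+2s)}\qquad(x\in\T^n,\ 0\le t\le T).
\]
The constant depends only on $n,\beta,s,T$, the Lipschitz norm of $\alpha$, and $\|\rho_0\|_{C^{0,s}}$.
\end{theorem}

\begin{proof}
Let $K=\|\rho_0\|_{C^{0,s}}$, and let $h\le1$ be a positive multiple of $\delta$. We claim that, at grid points with $z\le1$,
\begin{equation}\label{eq:onesided}
\frac{R(x,z-h,t)-R(x,z,t)}{h}\le r(x,z,t)+Kh^s .
\end{equation}
At $t=0$ this compares the averages of $\rho_0$ over $(z-h,z)$ and $(z-\delta,z)$. It holds because $\rho_0$ is nonnegative, H\"older continuous on $[0,1]$, and zero to the left of that interval. We can rewrite \eqref{eq:onesided} as
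\[
\Big(1-\frac\delta h\Big)R(x,z,t)+\frac\delta hR(x,z-h,t)\le R(x,z-\delta,t)+K\delta h^s .
\]
Since $\p_tR=G[R]$ and $G$ is concave, the left side is a subsolution of \eqref{eq:model}. The right side is a solution. The set $\{z\le1\}$ contains its stencils, so Lemma~\ref{lem:comp}(a) proves the claim.

Fix $x$ and $t$, and put $A_h(z)=(P(x,z-h,t)-P(x,z,t))/h$. By \eqref{eq:CL} and \eqref{eq:onesided},
\[
r\ge A_h-Kh^s-C\sqrt\delta/h\qquad\text{on }(0,1).
\]
By \eqref{eq:CL}, $r$ converges to $\rho$ as a distribution in $z$. Passing to the limit gives $\rho\ge A_h-Kh^s$ for every $h\in(0,1]$. Let $f$ be either $r-A_h$ or $\rho-A_h$. Then $|\int_0^1f|\le C(h+\sqrt\delta)$, and therefore
\[
\int_0^1|f|=\int_0^1f+2\int_0^1f_-\le C\big(h^s+\sqrt\delta/h\big).
\]
Choose $h$ comparable to $\delta^{1/(2+2s)}$ and apply the triangle inequality.
\end{proof}

\section{Optimality of the rate}\label{sec:sharp}

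\begin{theorem}\label{thm:lower}
Let $n\ge1$, $\beta\in(0,1]$, $s\in(0,1]$, and $\rbc=0$. There are a smooth speed $\alpha:\T^n\to[1,2]$ and constants $c,K>0$ with the following properties.
\begin{enumerate}
\item[(i)] For each small $\delta$ there is a balanced, compatible $\rho_0$ with $\|\rho_0\|_{C^{0,s}}\le K$ such that
\[
\|r(t)-\rho(t)\|_{L^1(\T^n\times(0,1))}\ge c\,\delta^{s/(2+2s)}\qquad(1/20\le t\le1/2).
\]
\item[(ii)] There is one such $\rho_0$, independent of $\delta$, for which the same norm is at least $c\,\delta^{s/(2+2s)}/\log^2\delta$ for these times and all small $\delta$.
\end{enumerate}
\end{theorem}

The construction is motivated by the familiar reading of a monotone scheme as a controlled random walk \cite{KD,Soga}, although the proof uses only comparison. A backward characteristic starting at a slow processor may stay there, or it may cross a fast region to collect a small reward at a particular point. In the continuum it arrives at that point exactly on time. In the discrete model its travel time fluctuates by about $\sqrt\delta$, and a corner in the data makes each miss cost a comparable amount. The discrete model therefore ignores all rewards below a multiple of $\sqrt\delta$. We pack in as many of these rewards as the H\"older bound allows.

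It suffices to treat $n=1$, since data depending only on $x_1$ give the same solutions in every dimension.

\subsection{A ring with a fast segment}

Identify $\T^1$ with $[-L/2,L/2)$, and set
\[
a=\min\{1,L\}/100,\qquad\nu=\beta/8 .
\]
Choose a smooth even $\alpha$ with values in $[1,2]$, equal to $2$ for $|x|\le3a$ and to $1$ for $|x|\ge4a$. Define
\[
\zeta(x)=\int_0^{\min\{|x|,5a\}}\Big(1-\frac{\beta}{\alpha(y)}\Big)dy,\qquad
\mu(x)=\nu\min\{|x|,(4a-|x|)_+\}.
\]
Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi(0)=1$, and $\chi=0$ for $|x|\ge a$. Let $U$ be smooth, with $U(1)=0$, $-1/2\le U'\le0$, $U'=-1/2$ on $[1/4,1/2]$, and $U'=0$ outside $[1/8,3/4]$.

Fix $\varphi\in C_c^\infty(0,1)$ with $\varphi\ge0$ and $\max\varphi=1$. Given disjoint intervals $I_j=(\xi_j,\xi_j+\lambda_j)\subset(3/10,4/10)$, put
\begin{equation}\label{eq:data}
D(\xi)=\kappa\sum_j\lambda_j^{1+s}\varphi\Big(\frac{\xi-\xi_j}{\lambda_j}\Big),\qquad
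P_0(x,z)=\big(U-\chi(x)D\big)\big(z-\zeta(x)-\mu(x)\big).
\end{equation}
We fix $\kappa>0$, independently of the intervals, so small that $|D'|\le1/4$ and $\|\chi'\|_\infty D\le3\beta/32$.

The $C^{1,s}$ norm of $D$ is bounded independently of the intervals. Hence so is the $C^{0,s}$ norm of $\rho_0=-\p_zP_0$. This density is nonnegative, supported in $0<z<1$, and balanced. Moreover,
\[
\p_xP_0=\rho_0\,(\zeta+\mu)'-\chi'D,\qquad|(\zeta+\mu)'|\le1-3\beta/8,
\]
and $\rho_0\ge1/4$ wherever the term $\chi'D$ is nonzero. Thus $\rho_0$ is compatible.

\subsection{Traveling subsolutions}

We use functions $\psi(x,t)$ that are $1$-Lipschitz in $x$ and satisfy, on the grid,
\begin{equation}\label{eq:front}
\p_t\psi(x)\le\alpha(x)\min\Big\{1,\ \frac1\beta\min_{y\sim x}\Big(1+\frac{\psi(y)-\psi(x)}\delta\Big)\Big\}+C\delta .
\end{equation}
One example is $\psi=t+\zeta$, because $|\zeta(y)-\zeta(x)|/\delta\le1-\beta/\alpha(x)+C\delta$ for $y\sim x$.

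\begin{lemma}\label{lem:front}
Let $\psi$ be such a function. Let $F\in C^1(\R)$ be bounded, with $-1\le F'\le0$ and $|F'(\xi)-F'(\xi')|\le\omega$ for $|\xi-\xi'|\le2\delta$. Then $F(z-\psi)-C(\delta+\omega)t$ is a subsolution of \eqref{eq:model}.
\end{lemma}

\begin{proof}
Put $u=F(z-\psi)$ and $\xi=z-\psi(x,t)$. For $y=x$ or $y\sim x$, the mean value theorem gives
\[
\frac{u(y,z-\delta)-u(x,z)}\delta\ge-F'(\xi)\Big(1+\frac{\psi(y)-\psi(x)}\delta\Big)-2\omega .
\]
Multiplying \eqref{eq:front} by $-F'(\xi)\in[0,1]$ now yields $\p_tu\le G[u]+C(\delta+\omega)$.
\end{proof}

The next lemma measures the cost of the uncertain travel time.

\begin{lemma}\label{lem:W}
There is a function $W(x,t)$ such that $\psi=t+\zeta+W$ is $1$-Lipschitz in $x$ and satisfies \eqref{eq:front}, $W(\cdot,0)\le\mu$, and
\begin{equation}\label{eq:gain}
W(x,t)\ge h_\delta:=\frac{\nu\sqrt{a\delta}}{16}\qquad(a\le|x|\le2a,\ t\ge0).
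\end{equation}
\end{lemma}

\begin{proof}
Let $N_t$ be a Poisson variable with mean $2t/(\beta\delta)$. Let $\theta$ equal $1$ on $[0,2a]$, vanish on $[5a/2,\infty)$, and be affine in between. Set
\[
m(d,t)=\mathbb E\min\{|d-\delta N_t|,a\},\qquad W(x,t)=\nu\,\theta(|x|)\,m(|x|,t).
\]
Then $W(\cdot,0)\le\mu$. The function $m$ is $1$-Lipschitz in $d$ and satisfies
\[
\p_tm(d,t)=\frac{2}{\beta\delta}\big(m(d-\delta,t)-m(d,t)\big).
\]
It follows that $W$ is $3\nu$-Lipschitz in $x$, that $\psi$ is $1$-Lipschitz, and that $\p_t\psi\le1+2\nu/\beta=5/4$.

If $|x|\ge5a/2+\delta$, then $W$ vanishes at $x$ and its neighbors, and \eqref{eq:front} is already known. At the other grid points and their neighbors, $\alpha=2$ and $\zeta(x)=(1-\beta/2)|x|$. We check each term of the minimum in \eqref{eq:front}. First, $\p_t\psi\le2$. Next, if $|y|\ge|x|$, then
\[
\frac2\beta\Big(1+\frac{\psi(y)-\psi(x)}\delta\Big)\ge\frac2\beta(1-3\nu)\ge\frac54 .
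\]
Finally, if $|y|=|x|-\delta$, then $\theta(|y|)\ge\theta(|x|)$, so
\[
\frac2\beta\Big(1+\frac{\psi(y)-\psi(x)}\delta\Big)=1+\frac{2}{\beta\delta}\big(W(y)-W(x)\big)\ge1+\p_tW(x)=\p_t\psi(x).
\]

For \eqref{eq:gain}, note that $\mathbb P(N_t=j)\le j^je^{-j}/j!\le j^{-1/2}$ for all $j\ge1$ and $t\ge0$. If $d\ge a$, at most $\frac14\sqrt{a/\delta}+1$ integers satisfy $|d-\delta j|\le\sqrt{a\delta}/8$, and each is at least $a/(2\delta)$. Their total probability is below $1/2$ for small $\delta$. Hence $m(d,t)\ge\sqrt{a\delta}/16$.
\end{proof}

\subsection{Separation of the two solutions}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\xi=z-t-\zeta(x)$, and let $t\le1/2$. All constants below are independent of the intervals $I_j$.

\emph{Step 1: the continuum solution retains every bump.} We show that
\begin{equation}\label{eq:Pexact}
P(x,z,t)=(U-D)(\xi)\qquad(4a\le x\le5a,\ t\ge5a).
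\end{equation}
Since $P_0\ge(U-D)(z-\zeta)$, Lemmas~\ref{lem:comp} and~\ref{lem:front} give $R\ge(U-D)(\xi)-C\delta^s$. For fixed data we may let $\delta\to0$ in this inequality, and we obtain $P\ge(U-D)(\xi)$.

For the converse, \eqref{eq:HJ} and $|\p_xP|\le\rho$ imply that, almost everywhere,
\[
\p_tP+\frac\alpha\beta(\p_xP+\p_zP)\le0,\qquad\p_tP+\alpha\,\p_zP\le0 .
\]
As $P$ is Lipschitz and these two vector fields are smooth, $P$ is nonincreasing along each of their integral curves. Start at $(0,\xi)$ at time zero and follow the first field to the processor $x$. This takes time $\int_0^x\beta/\alpha=x-\zeta(x)\le t$ and increases the stage coordinate by $x$. Then follow the second field, with $\alpha(x)=1$, until time $t$. The final stage coordinate is $\xi+t+\zeta(x)=z$. Thus $P(x,z,t)\le P_0(0,\xi)=(U-D)(\xi)$.

\emph{Step 2: the discrete solution loses the low bumps.} Define $\lambda_*$ by $4\kappa\lambda_*^{1+s}=h_\delta$, so that $\lambda_*$ is comparable to $\delta^{1/(2+2s)}$. Let $D_{\rm high}$ be the sum of the terms of $D$ with $\lambda_j>\lambda_*$, and put $F=U-D_{\rm high}$. Then $\|F''\|_\infty\le C\lambda_*^{s-1}$. The error coefficient in Lemma~\ref{lem:front} is therefore at most
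\begin{equation}\label{eq:E}
E:=C\delta\lambda_*^{s-1}=o(\lambda_*^{1+s}).
\end{equation}
The remaining bumps have height at most $h_\delta/4$, and $F'\le-1/4$ on $[1/4,1/2]$. Consequently $F(\cdot+h_\delta)\le U-D$ on $\R$. Since $W(\cdot,0)\le\mu$, the function $F(\xi-W+h_\delta)$ lies below $P_0$ at time zero. Lemmas~\ref{lem:comp}, \ref{lem:front}, and~\ref{lem:W} give
\[
R\ge F(\xi-W+h_\delta)-Et .
\]
By \eqref{eq:gain}, this implies $R\ge F(\xi)-Et$ for $a\le|x|\le2a$.

Now apply Lemma~\ref{lem:comp}(a) on $\{|x|\ge2a\}$ to the subsolution $F(\xi)-Et$. The boundary inequality has just been proved. The initial inequality holds because $\chi=0$ on this set, so that $P_0\ge U(z-\zeta)\ge F(z-\zeta)$. Hence $R\ge F(\xi)-Et$ there.

For $|x|\ge4a$ we also have $R(x,z,0)=U(z-\zeta(x))$ and $\p_tR\le(R(x,z-\delta)-R(x,z))/\delta$. The function $U(\xi)+C\delta t$ is a supersolution of this upwind equation. Allowing for the $O(\delta)$ interpolation error, we conclude that
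\begin{equation}\label{eq:Rbounds}
F(\xi)-CE\le R(x,z,t)\le U(\xi)+CE\qquad(4a+\delta\le x\le5a).
\end{equation}

\emph{Step 3: counting.} Fix $x$ as in \eqref{eq:Rbounds} and $t\in[1/20,1/2]$. Consider an interval $I_j$ with $\lambda_*/2\le\lambda_j\le\lambda_*$. The set $\{z:\xi\in I_j\}$ lies in $(0,1)$, and $F=U$ on $I_j$. By \eqref{eq:Pexact} and \eqref{eq:Rbounds}, $R-P=D(\xi)+O(E)$ on this set. In view of \eqref{eq:E}, the variation of $R-P$ across it is at least $c\lambda_*^{1+s}$. If $J$ is the number of such intervals, summing and integrating in $x$ gives
\[
\|r(t)-\rho(t)\|_{L^1}\ge cJ\lambda_*^{1+s}.
\]
For (i), take $\lfloor1/(10\lambda_*)\rfloor$ intervals of length $\lambda_*$. For (ii), take $\lambda_j=c_1/(j\log^2j)$ for $j\ge2$, with $c_1$ so small that $\sum\lambda_j\le1/10$. Then $J\ge c/(\lambda_*\log^2\lambda_*)$ for every small $\delta$. Since $\lambda_*^s$ is comparable to $\delta^{s/(2+2s)}$, both assertions follow.
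\end{proof}

\begin{remark}
In these examples $\rho_0\le3/4$, so the throughput never saturates. Without the neighbor terms, each processor would solve a linear upwind equation, with error $O(\delta^{s/2})$. The loss of accuracy is thus caused by the coupling. For $s=1$, the theorem also holds with the pointwise sampling of $\rho_0$ used in \cite{BHH}. By comparison, that choice changes $R$ by $O(\delta)$, which is absorbed in \eqref{eq:Rbounds}.
\end{remark}

\section{Failure of strong convergence in higher dimensions}\label{sec:checker}

We now allow inflow and return to the stages $0\le z\le1$. Cells are labeled by the processor index $(i_1,\dots,i_n)$ and the stage $k$.

\begin{theorem}\label{thm:checker}
Let $n\ge2$, $\beta\in(0,1]$, $\alpha\equiv1$, and $\rho_0\equiv0$. There are a nonnegative $\rbc\in C_c^\infty(\T^n\times(0,1))$, a constant $\kappa>0$, and a nonempty open set $\Omega\subset\T^n\times(0,1)$, all independent of $\delta$, such that
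\begin{equation}\label{eq:checker}
r=\begin{cases}2\kappa+o(1),&i_1+i_2+k\text{ even},\\ \kappa+o(1),&i_1+i_2+k\text{ odd},\end{cases}
\end{equation}
as $\delta\to0$, uniformly on compact subsets of $\Omega$ and for $t\ge1$. Consequently, for every $t\ge1$ and every $\rho\in L^1(\Omega)$,
\begin{equation}\label{eq:noconv}
\liminf_{\delta\to0}\|r(t)-\rho\|_{L^1(\Omega)}\ge\kappa|\Omega|/2 .
\end{equation}
\end{theorem}

The inflow will give the total load a sharp convex crease, oblique to the lattice. Once the inflow stops, the state of the machine is determined by minimizing the load over lattice balls. The minimum is attained on the crease or just beside it, according to a parity.

It suffices to treat $n=2$, with data independent of the other coordinates. We take $\rbc=\kappa b$, where $b$ is constructed below and $\kappa\sup b\le1$. By \eqref{eq:model} and \eqref{eq:ghost}, the load is $R(x,0,t)=\kappa B(x,t)$, where $B(\cdot,0)=0$ and
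\begin{equation}\label{eq:B}
\p_tB(x)=\min\Big\{b(x,t),\ \frac1\beta\min_{y\sim x}\Big(b(y,t)+\frac{B(y)-B(x)}\delta\Big)_+\Big\}.
\end{equation}
This operator is monotone with speed $1/\beta$. With $a=\min\{1,L\}/100$ as before, set
\[
Q_j=[-ja,ja]^2,\qquad\tau=\beta a/8,\qquad\sigma=\tau/8,\qquad\ell(x)=x_1+3x_2 .
\]
Let $\ell_\delta=\ell-2\delta$ if $\beta=1$, and $\ell_\delta=\ell$ if $\beta<1$.

We specify $b$ on $Q_7\times[0,2\tau]$ and multiply it by a smooth cutoff in $x$ that equals one on $Q_6$ and is supported in $Q_7$. We will repeatedly use the following consequence of Lemma~\ref{lem:comp}(b), for functions bounded uniformly in $\delta$. If a subsolution lies below a supersolution on $Q_j$ at some time, up to $o(\delta)$, then it does so on $Q_{j-1}$, up to $o(\delta)$, until time $2\tau$. All $o(\delta)$ terms are uniform in $x$.

\subsection{Loading two planes}

The first phase produces two affine pieces with gradients $(1,0)$ and $(2,3)$, separated by a thin strip.

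\begin{lemma}\label{lem:load}
There are $w\in(0,\tau/8)$, constants $m_\delta$, and a smooth $b\ge0$ on $Q_7\times[0,2w]$, equal to $0$ near $t=0$ and to $1$ near $t=2w$, with the following property. On $Q_4$ at time $2w$, the function $u=B-x_1-m_\delta$ satisfies
\[
-\sigma-o(\delta)\le u\le\max\{-\sigma,\ell_\delta/2,\ell_\delta\}+o(\delta),
\]
and $u\ge\ell_\delta-o(\delta)$ wherever $\ell_\delta\ge0$. Neither $w$ nor $b$ depends on $\delta$.
\end{lemma}

\begin{proof}
For each small $w$ we arrange that, on $Q_4$ at time $2w$,
\begin{equation}\label{eq:strip}
\begin{aligned}
u&\ge-\sigma-o(\delta)&&\text{everywhere},\\
u&=\max\{-\sigma,\ell_\delta\}+o(\delta)&&\text{where }|\ell+\sigma|\ge C_1w,\\
u&\le-\sigma+C_2w&&\text{where }|\ell+\sigma|\le C_1w,
\end{aligned}
\end{equation}
with $C_1,C_2$ independent of $w$. This proves the lemma once $w$ is small, because $\ell_\delta/2=-\sigma/2+O(w)$ in the strip.

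Let $\chi:\R\to[0,1]$ now denote a smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $g(t)$ be smooth and nondecreasing, with $g=0$ for $t\le w/2$ and $g=1$ for $t\ge w$.

\emph{Case $\beta=1$.} Choose a smooth $\tilde g$ with values in $[0,1]$ that equals $g$ on $[0,w]$ and vanishes near $2w$. Set
\[
b=g'\,(1+x_1)+g+\chi\Big(\frac{\ell+\sigma}w\Big)\big(g'\,(\ell+\sigma)+2\tilde g\big),
\]
and consider
\[
B^-=g\,(1+x_1-\delta),\qquad B^+=g\,(1+x_1+\ell+\sigma-3\delta).
\]
Where the factor $\chi$ vanishes at $x$ and its neighbors, the minimum in \eqref{eq:B} for $B^-$ is attained at $y=x-\delta e_1$ and equals $\p_tB^-$. The term containing $\chi$ is nonnegative, so $B^-$ is a subsolution throughout $Q_5$. Where the factor $\chi$ equals one at $x$ and its neighbors, the minimum for $B^+$ is attained at $y=x-\delta e_2$ and equals
\[
\big(\p_tB^++2(\tilde g-g)\big)_+=\p_tB^+ .
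\]
Take $m_\delta=1+\sigma-\delta$. Lemma~\ref{lem:comp}(b), on balls of radius $5w$, gives the first two lines of \eqref{eq:strip}. The third follows from
\[
B(x,2w)\le\int_0^{2w}b\,dt\le1+x_1+(\ell+\sigma)_++6w .
\]

\emph{Case $\beta<1$.} For a constant $\gamma$ to be chosen, let
\[
H(x)=1+x_1+(\ell+\sigma+\gamma)\,\chi\Big(\frac{\ell+\sigma+\gamma}w\Big).
\]
Its Lipschitz constant is at most some $C_0$ independent of $w$ and $\gamma$. Put $K=(C_0+1)/(1-\beta)$. Choose a smooth $f:[0,2w]\to[0,K]$ that equals $0$ near $0$, equals $K$ on $[w/2,w]$, and equals $1$ near $2w$. Define
\[
\phi_j=\min\{f,(f-j)_+/\beta\},\qquad\gamma=\int_w^{2w}(\phi_1-\phi_3)\,dt\in[0,Kw],\qquad b=f+g'H .
\]
For $t\le w$, the function $\int_0^tf+gH$ solves \eqref{eq:B} on $Q_5$. This is clear before time $w/2$. Afterwards $(1-\beta)b\ge C_0+1$ and $b(y)=b(x)+O(\delta)$, so the first term in \eqref{eq:B} is the minimum.

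On $[w,2w]$ we have $b=f(t)$. Affine solutions with gradients $(1,0)$ and $(2,3)$ then rise with speeds $\phi_1$ and $\phi_3$, respectively, and the difference of their gains cancels $\gamma$. Take $m_\delta=1+\sigma+\int_0^wf+\int_w^{2w}\phi_1$. Apply Lemma~\ref{lem:comp}(b) on each of the two time intervals, with balls of radius $3w/\beta$. Since $H\ge1+x_1$, this gives the first two lines of \eqref{eq:strip}. The third follows from $B(\cdot,2w)\le B(\cdot,w)+Kw$.
\end{proof}

\subsection{Sharpening the crease}

In the second phase, the inflow raises the shallow plane while the steep one remains stalled. Choose a smooth function $c(t)$ with $0\le c'\le1/5$, such that $c=-\sigma$ for $t\le2w$, $c<0$ for $t<\tau$, and $c=0$ for $t\ge\tau$. This is possible because $\sigma/(\tau-2w)<1/6$. Set $b=1+\beta c'$ on $[2w,\tau]$. On $[\tau,2\tau]$, let $b=b(t)$ decrease smoothly from $1$ to $0$, and let $b=0$ afterwards. This completes the definition of $\rbc$.

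\begin{lemma}\label{lem:crease}
On $Q_2$ we have $B(x,2\tau)=m_\delta+x_1+(\ell_\delta(x))_++o(\delta)$.
\end{lemma}

\begin{proof}
Keep the notation $u=B-x_1-m_\delta$. The function $m_\delta+x_1+c(t)$ solves \eqref{eq:B} on $Q_5\times[2w,\tau]$. Thus Lemma~\ref{lem:load} and comparison give $u(\cdot,\tau)\ge-o(\delta)$ on $Q_3$. As $u$ is nondecreasing in time, the other lower bound in Lemma~\ref{lem:load} yields $u(\cdot,2\tau)\ge(\ell_\delta)_+-o(\delta)$.

For the upper bound, keep only the neighbor $x-\delta e_1$ in \eqref{eq:B}. On $Q_5\times[2w,2\tau]$, this shows that $u$ is a subsolution of
\begin{equation}\label{eq:row}
\p_tu=\Big(c'+\frac{u(x-\delta e_1)-u(x)}{\beta\delta}\Big)_+ .
\end{equation}
For $N\in\{2,4\}$ and $\theta\in(0,1]$, define
\[
S_N=\max\{\ell_\delta,\ell_\delta/N\},\qquad
v_{\theta,N}=\theta\delta\log\big(e^{c/(\theta\delta)}+e^{S_N/(\theta\delta)}\big).
\]
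Then $0\le v_{\theta,N}-\max\{c,S_N\}\le\theta\delta\log2$.

We claim that $v=v_{\theta,N}$ is a supersolution of \eqref{eq:row} whenever $c'\le\theta/5$. Put $q=e^{(c-v)/(\theta\delta)}\in(0,1)$, so that $\p_tv=qc'\ge0$. Since $S_N(x-\delta e_1)\le S_N(x)-\delta/4$ and $1-e^{-1/4}>1/5$,
\[
\frac{v(x-\delta e_1)-v(x)}\delta\le\theta\log\big(q+(1-q)e^{-1/4}\big)\le-\frac\theta5(1-q)\le-c'(1-q).
\]
The claim follows because $\beta\le1$.

First take $\theta=1$ and $N=2$. Lemma~\ref{lem:load} and comparison give $u\le v_{1,2}+o(\delta)$ on $Q_3\times[2w,2\tau]$. This still allows an error of order $\delta$ at the crease, which we remove by restarting when $c'$ is small.

Fix $\theta\in(0,1)$, and choose $t_\theta\in(2w,\tau)$ so that $c'\le\theta/5$ for $t\ge t_\theta$. Write $c_\theta=c(t_\theta)<0$. At time $t_\theta$ we have
\[
v_{1,2}\le\max\{c_\theta,S_4\}+o(\delta).
\]
Indeed, where $|S_2-c_\theta|\ge|c_\theta|/4$, the function $v_{1,2}$ is exponentially close to $\max\{c_\theta,S_2\}$, and $S_2\le S_4$. At the remaining points,
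\[
v_{1,2}\le\tfrac34c_\theta+\delta\log2\le\tfrac58c_\theta\le\tfrac12S_2=S_4 .
\]
We may therefore compare $u$ with $v_{\theta,4}$ from time $t_\theta$ on. This gives
\[
u(\cdot,2\tau)\le(\ell_\delta)_++\theta\delta\log2+o(\delta)\qquad\text{on }Q_2 .
\]
Since $\theta$ is arbitrary, the lemma follows.
\end{proof}

\subsection{The stalled state}

\begin{proof}[Proof of Theorem~\ref{thm:checker}]
The load is constant in time after $2\tau$. Put
\[
\bar R(x,z)=\min\{R(y,0,2\tau):y\in\Lambda,\ |y-x|_1\le z\}.
\]
Then $\Delta[\bar R]=0$ and $0\le\bar R\le1$. Proposition~\ref{prop:gap} gives $0\le\Delta[R]\le1$ for $z\ge\delta$. The first of these inequalities implies $R\le\bar R$, by induction on the stage. Together they imply $\p_tR\ge\Delta[R]$.

The function $\bar R-2^{z/\delta}e^{-(t-2\tau)/(2\delta)}$ solves $\p_tv=\Delta[v]$. It lies below $R$ at time $2\tau$, and at $z=0$ for all later times. By Lemma~\ref{lem:comp}(a),
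\begin{equation}\label{eq:relax}
0\le\bar R-R\le2^{z/\delta}e^{-(t-2\tau)/(2\delta)}=o(\delta),
\end{equation}
uniformly for $0\le z\le a$ and $t\ge1$.

It remains to compute $\bar R$ on
\[
\Omega=\{(x,z):|x|_\infty<a,\ 0<z<a,\ z<x_1+3x_2<3z\}.
\]
Relabel the processors near the origin by $j=(i_1-1,i_2-1)$ if $\beta=1$, and by $j=(i_1+1,i_2-1)$ if $\beta<1$. In both cases $\ell_\delta=\delta(j_1+3j_2)$, and $j_1+j_2$ has the parity of $i_1+i_2$. Here the indices $i_1,i_2$ are counted from the origin and may be negative. By Lemma~\ref{lem:crease}, the load on $Q_2$ is, up to a constant and $o(\delta)$,
\[
\kappa\delta\,\Gamma(j),\qquad\Gamma(j)=\max\{j_1,\,2j_1+3j_2\}.
\]

Fix a grid point $(j,k)$ in a compact subset of $\Omega$, and put $m=j_1+j_2-k$. If $|j'-j|_1\le k$, averaging the two terms of the maximum gives
\[
\Gamma(j')\ge\tfrac32(j_1'+j_2')\ge\tfrac32m .
\]
Since $\Gamma$ is integer valued, $\Gamma(j')\ge\lceil3m/2\rceil$. Equality holds at $j_1'=\lceil3m/2\rceil$, $j_2'=m-j_1'$. For small $\delta$, the inequalities $x_1+3x_2<3z$ and $z<x_1+3x_2$ give $j_1'\le j_1$ and $j_2'\le j_2$, respectively. This point is therefore at distance exactly $k$ from $j$. Hence
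\[
\bar R=\text{const}+\kappa\delta\lceil3m/2\rceil+o(\delta),
\]
and \eqref{eq:relax} yields
\[
r=\kappa\big(\lceil3(m+1)/2\rceil-\lceil3m/2\rceil\big)+o(1).
\]
The difference in parentheses is $2$ for even $m$ and $1$ for odd $m$. This proves \eqref{eq:checker}.

Finally, on any compact $\Omega'\subset\Omega$, the $L^1$ distance between $r$ and its translate by $\delta$ in $z$ tends to $\kappa|\Omega'|$. For a fixed $\rho\in L^1(\Omega)$, the corresponding distance tends to zero. The triangle inequality gives $2\liminf\|r(t)-\rho\|_{L^1(\Omega)}\ge\kappa|\Omega'|$, and exhausting $\Omega$ proves \eqref{eq:noconv}.
\end{proof}

\begin{remark}
For $n\ge2$, the balance assumption cannot be removed from Theorem~\ref{thm:upper}. Take $\alpha\equiv1$, $\rbc=0$, and $\rho_0(x,z)=\kappa(K+H(x))$, where $H$ is Lipschitz and equals $x_1+\ell_+$ on $Q_2$. If $K$ is large and $\kappa$ is then small, this density is Lipschitz and compatible, the load is at most one, and $0\le\Delta[R]\le1$ initially. The proof just given applies and produces the same checkerboard.
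\end{remark}

\section{Conclusion}

We have identified two limits on the continuum description of the data density. On lattices of dimension at least two, smooth data do not guarantee strong convergence: in our example the weak limit on $\Omega$ is $3\kappa/2$, while the density in each cell approaches $\kappa$ or $2\kappa$. For balanced, compatible $C^{0,s}$ densities with Lipschitz speeds and no inflow, strong convergence holds, and the optimal order is $s/(2+2s)$.

These results concern the density. They are consistent with the Hamilton--Jacobi description of the cumulative data and with the simulations in \cite{BHH,HHV}. We have not determined whether smooth inflow can destroy strong convergence on a ring, or whether the rate improves when all processors have the same speed.

\appendix
\section{The Hamilton--Jacobi error estimate}\label{app}

We prove \eqref{eq:CL} by the doubling of variables argument of Crandall and Lions \cite{CL}. Lift $R$ and $P$ periodically in $x$, and write $p=(x,z)$. Let $A$ be a large constant, with $\delta$ so small that $A\sqrt\delta\le1$, and let $0<\gamma\le\sqrt\delta$. Maximize
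\[
\Psi=R(p,t)-P(p',t')-\frac{|p-p'|^2+|t-t'|^2}{2\sqrt\delta}-A\sqrt\delta\,t-\gamma\sqrt{1+z^2}
\]
over grid points $p$, points $p'\in\R^{n+1}$, and $t,t'\ge0$. A maximum exists by boundedness and periodicity. Compare it with the value obtained by replacing $t$ by $t'$ and $p$ by a grid point nearest to $p'$. The Lipschitz bound for $R$ then gives $|p-p'|+|t-t'|\le C\sqrt\delta$, with $C$ independent of $A$ and $\gamma$.

Suppose that $t,t'>0$, and put $(q_x,q_z)=(p-p')/\sqrt\delta$. For each stencil point $p+\delta e$, maximality gives
\[
\frac{R(p+\delta e,t)-R(p,t)}\delta\le(q_x,q_z)\cdot e+C\sqrt\delta .
\]
It follows from \eqref{eq:model} that
\[
\frac{t-t'}{\sqrt\delta}+A\sqrt\delta=\p_tR(p,t)\le\Phi(x,-q_z,q_x)+C\sqrt\delta .
\]
Since $P$ is a viscosity supersolution, $(t-t')/\sqrt\delta\ge\Phi(x',-q_z,q_x)$. The two values of $\Phi$ differ by at most $\operatorname{Lip}(\alpha)|x-x'|\le C\sqrt\delta$. This is a contradiction if $A$ is large enough.

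Thus one of $t,t'$ is zero, and both are $O(\sqrt\delta)$. Each of $R$ and $P$ differs from the Lipschitz function $P_0$ by at most $\max\alpha$ times the elapsed time, so $\max\Psi\le C\sqrt\delta$. Evaluating $\Psi$ on the diagonal and letting $\gamma\to0$ gives $R-P\le C(1+t)\sqrt\delta$. For the reverse inequality, replace $R(p,t)-P(p',t')$ by its negative in $\Psi$ and use that $P$ is a subsolution. Interpolation between grid points adds only $O(\delta)$.

\end{document}
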